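# The Symmetric, Strategyproof and Consistent Maximum-Flow Rules on Bipartite Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We build on the work of Moulin and Sethuraman [12, 13] and Chandramouli and Sethuraman [5] on markets without money, in which suppliers and demanders with single-peaked preferences trade one commodity along the edges of a bipartite network. A rule, defined on all finite networks, collects the peaks and selects a maximum flow. The *edge-fair* rule of [5] is symmetric, consistent and strategyproof. We find all rules with these three properties, both when edges are uncapacitated and when their capacities are reported by additional strategic agents. They are exactly the rules given by a Kirchhoff loop law with values in a partially ordered group, which need not be commutative. We assume neither continuity nor monotonicity; continuity and group strategyproofness follow. If the rule is also independent of the unit of measurement, only one parameter remains: the rule is $\alpha$-fair on the edges for some $\alpha\in[-\infty,\infty]$, and the edge-fair rule is the endpoint $\alpha=\infty$. Such a rule is determined on every network by its outcome in one problem with five nodes.

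## 1 Introduction

We ask which ways of dividing a maximum flow in a bipartite network are open to a planner who cannot use money. Suppliers hold a commodity, demanders want it, and transfers are possible only along the edges. Each agent privately knows her ideal volume of trade, her *peak*. The planner wants a rule that ignores names (*symmetry*) and makes truthful reporting a dominant strategy (*strategyproofness*). She also wants it to stand by the rest of its plan once some of the transfers have been carried out (*consistency*).

With a single demander the answer is classical. Sprumont [14] shows that the uniform rule is the only efficient, anonymous and strategyproof rule, and this rule is also consistent. Young [15] shows that, without incentive constraints, the symmetric, continuous and consistent rationing rules are the parametric ones. Sprumont's uniqueness extends to division problems whose feasible set is convex and invariant under all permutations of the agents (Moulin [11], Chen [6]). Network constraints do not have that invariance.

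The network model is due to Bochet et al. [1, 2]. Their egalitarian rule is group strategyproof [4], but it is not consistent. Moulin and Sethuraman [12] find infinitely many consistent extensions of the uniform rule, and in [13] they study which rationing methods extend to networks under an additional merging axiom. Chandramouli and Sethuraman [5] bring incentives and consistency together. Their edge-fair rule selects the maximum flow whose sorted edge flows are lexicographically largest, and it satisfies all three of our requirements. They do not determine which other rules do.

The closest classification that we know is Moulin's [10]. It concerns complete bipartite graphs with total supply equal to total demand, and it does not involve incentives. Under continuity and further assumptions, the consistent rules there essentially minimize a sum of strictly convex functions of the flows. In bandwidth sharing, Borst, Walton and Zwart [3] derive the weighted $\alpha$-fair criteria of Mo and Walrand [9] from scaling properties, but they assume from the start that a sum of utilities is maximized.

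Our main contribution is an exact classification, with no regularity assumption, of the rules that use only the peaks and select a maximum flow. We treat uncapacitated networks with agents on the nodes, and capacitated networks with agents on both nodes and edges. In each model, the symmetric, consistent and strategyproof rules are precisely the *gauge rules* of Section 2. A gauge evaluates edge flows in a partially ordered group, and the rule selects the unique maximum flow that no residual cycle improves. Convex minimization is the case of the real numbers, and an example shows that commutative groups do not suffice. Adding scale invariance leaves exactly the $\alpha$-fair rules, $-\infty\le\alpha\le\infty$. So optimization of a welfare criterion becomes a conclusion of the axioms. We do not classify rules for publicly known finite capacities, or for strategic edges with passive nodes.

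The main step in the proof extracts monotonicity from strategyproofness. It adapts Young's replication argument [15], with truncated reports taking the place of his continuity axiom. The real-valued loop law goes back to Minty's monotone networks [8], and group-valued products around cycles are the subject of gain graphs [16].

Section 2 constructs the gauge rules. Section 3 proves both characterizations for agents on the nodes. Section 4 adds agents on the edges.

## 2 Maximum Flows and Gauge Rules

### 2.1 Model

A *problem* $P=(G,s,d,u)$ consists of a finite simple bipartite graph $G=(S\cup D,E)$, finite peaks $s_i,d_j\ge0$ for the suppliers $i\in S$ and demanders $j\in D$, and capacities $u_e\in[0,\infty]$. Isolated nodes are always discarded. A *leaf* is a node with one edge.

Under a flow $z\in\mathbb R_+^E$, the *allocation* of a node is the total flow on its edges; for a supplier we write $x_i(z)$. The flow is *feasible* if $z\le u$ and no allocation exceeds the corresponding peak. A node is *rationed* if its allocation is below its peak, and *tight* otherwise. A *rule* $\varphi$ assigns to every problem a feasible flow of maximum total value.

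In **Model 1** all capacities are infinite and the agents are the nodes. In **Model 2** every edge $e$ is also an agent, with peak $u_e$ and allocation $z_e$. Each agent may have any single-peaked preference over her allocation. An infinite peak means that more is always better.

The *residual graph* $R(z)$ has the nodes of $G$, a source $\sigma$ and a sink $\rho$. Its arcs are:

- a *forward* arc $i\to j$ when $z_{ij}<u_{ij}$, and a *backward* arc $j\to i$ when $z_{ij}>0$;
- $\sigma\to i$ for rationed suppliers, and $i\to\sigma$ for all suppliers;
- $j\to\rho$ for rationed demanders, and $\rho\to j$ for all demanders.

A feasible flow is maximum exactly when $R(z)$ has no path from $\sigma$ to $\rho$.

### 2.2 Axioms

**Consistency.** Let $z=\varphi(P)$. If an edge $e$ is deleted and the peaks of its two ends are lowered by $z_e$, then $\varphi$ selects the restriction of $z$. Note that each remaining node stays rationed or stays tight.

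**Symmetry.** Renaming the suppliers and renaming the demanders only renames the selected flow. We do not require the two sides to be treated alike.

**Strategyproofness.** No agent gains by misreporting her peak. The rule is *group strategyproof* if no coalition can misreport so that all its members are weakly better off and one is strictly better off.

**Scale invariance.** Multiplying $s,d,u$ by $\lambda>0$ multiplies the selected flow by $\lambda$. We use this axiom only where we say so.

### 2.3 The Gauge Rules

A *chain* is a list $c=(a_1,b_1,\dots,a_k,b_k)$ of nonnegative numbers, $k\ge1$. It is *positive* if all its entries are. Its *shift* $c+t$ adds $t$ to every $a_r$ and subtracts $t$ from every $b_r$. We write $c\prec c'$ if $a_r<a_r'$ and $b_r>b_r'$ for all $r$, and $c\preceq c'$ for the weak inequalities.

Let $\Gamma$ be a group with a partial order that is preserved by left and right multiplication. For a map $w:(0,\infty)\to\Gamma$ and a positive chain $c$, put
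$$w(c)=w(a_1)w(b_1)^{-1}\cdots w(a_k)w(b_k)^{-1}.$$
We call $w$ a *gauge* if, for all positive chains,
$$c\prec c'\quad\Longrightarrow\quad w(c)<1\ \text{ or }\ w(c')>1. \tag{1}$$
Taking $c=(m,m)$ and $c'=(y,x)$ with $x<m<y$ shows that a gauge is strictly increasing. Hence $c\preceq c'$ implies $w(c)\le w(c')$. If $\Gamma$ is totally ordered, every strictly increasing map is a gauge.

Take a closed walk in $R(z)$ and a number $t>0$ smaller than the flows on its backward arcs. Its *$t$-value* is the product, in order of traversal, of $w(z_e+t)$ for each forward arc and $w(z_e-t)^{-1}$ for each backward arc. These two kinds of arc alternate. If any occur, the value is therefore conjugate to $w(c+t)$, where the chain $c$ lists the forward flows as the $a_r$ and the backward flows as the $b_r$.

The walk is *improving* if its $t$-value is $<1$ for some $t$, and hence for all smaller $t$. An *equilibrium* is a maximum flow with no improving simple cycle.

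If a walk with chain $c$ is not improving, then (1), applied to $c+t/2\prec c+t$, shows that all its $t$-values are $>1$. The value of a closed walk is a product of conjugates of values of simple cycles. Consequently an equilibrium has no improving closed walk at all. Cycles with only two arcs are never improving.

**Theorem 1.** *For every gauge, every problem has exactly one equilibrium. The rule that selects it, called a gauge rule, is symmetric, continuous, consistent and group strategyproof in both models.*

**Proof.** *Uniqueness.* Let $z$ be an equilibrium and $z'$ another maximum flow. The difference $z'-z$, extended to the arcs at $\sigma$ and $\rho$, is a circulation. Decomposing it gives a simple cycle of $R(z)$ whose reverse lies in $R(z')$, and along which the chains of $z$ and $z'$ satisfy $c\prec c'$. For small $t$ we have $1<w(c+t)\le w(c'-t)$. The $t$-value of the reverse cycle at $z'$ is conjugate to $w(c'-t)^{-1}<1$, so $z'$ is not an equilibrium.

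*Limits.* Let problems $P_n$ on a fixed graph converge to $P$, and let feasible flows $z_n$ converge to $z$. For large $n$ we have $R(z)\subseteq R(z_n)$. A cycle that is improving at $z$ is then improving at $z_n$, because its chains eventually satisfy $c_n+t/2\preceq c+t$. So a limit of equilibria is an equilibrium. By uniqueness and boundedness, the equilibrium is continuous in the data wherever it exists.

*Existence.* We use induction on the number of edges, the empty graph being trivial. Fix $e=ij$, and let $T$ be the compact interval of values of $z_e$ in maximum flows. For $\theta\in T$, put $\theta$ on $e$ and the equilibrium of the reduced problem on the other edges. This gives a maximum flow $z(\theta)$, continuous in $\theta$, in which every improving closed walk uses $e$.

Let $T^+$ be the set of $\theta$ for which an improving simple cycle uses the forward arc of $e$. Define $T^-$ in the same way with the backward arc. Both sets are open in $T$. Pushing flow around a residual cycle gives another maximum flow, so $\max T\notin T^+$ and $\min T\notin T^-$.

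Suppose $\theta$ lies in both sets. For small $t$, the remaining parts of the two cycles are a path from $j$ to $i$ of value $g<w(\theta+t)^{-1}$ and a path from $i$ to $j$ of value $g'<w(\theta-t)$. Together they form a closed walk that avoids $e$ and has value $g'g<1$, which is impossible. So the sets are disjoint. Since $T$ is connected, some $\theta$ lies in neither, and $z(\theta)$ is an equilibrium.

*Axioms.* Symmetry is immediate. Deleting an edge only removes residual arcs, which gives consistency.

Finally, suppose a coalition's misreport changes the outcome from $z$ to $z'$ and hurts no member. Then every member receives at least as much under $z'$, and exactly as much if she was at her peak under $z$. Consider the problem in which each member reports her allocation under $z'$ and everyone else is truthful. Both flows are feasible there, and each has a residual graph contained in the one it had before. Both are therefore equilibria of this problem, so $z=z'$. ∎

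**Example 1 (the $\alpha$-fair rules).** For real $\alpha$ let $\omega_\alpha(x)=\int_1^x y^{-\alpha-1}dy$, and let $W_\alpha$ be an antiderivative of $\omega_\alpha$, extended to $0$ by its limit. The *$\alpha$-fair rule* minimizes $\sum_e W_\alpha(z_e)$ over maximum flows, where the sum runs over the edges that are positive in some maximum flow. Total flow is fixed, so linear terms do not matter. With two limiting cases added, the family is as follows.

| $\alpha$ | The selected maximum flow |
|---|---|
| $-\infty$ | lexicographically minimizes the edge flows, largest first |
| negative | minimizes $\sum z_e^{1-\alpha}$ |
| $0$ | minimizes $\sum z_e\log z_e$ |
| positive | maximizes $\sum z_e^{1-\alpha}/(1-\alpha)$, or $\sum\log z_e$ if $\alpha=1$ |
| $\infty$ | lexicographically maximizes the edge flows, smallest first (edge-fair) |

All are scale invariant gauge rules. For real $\alpha$, use the gauge $\omega_\alpha$ in $(\mathbb R,+)$. Pushing flow around an improving cycle lowers the objective, so the minimizer is the equilibrium.

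For $\alpha=\infty$, consider any gauge such that, for positive chains,
$$\min_r a_r>\min_r b_r\quad\Longrightarrow\quad w(c)>1. \tag{2}$$
An improving cycle must then have $\min a_r<\min b_r$, and a small push around it is a lexicographic improvement. So the edge-fair flow is the equilibrium. In the same way, any gauge satisfying
$$\max_r a_r>\max_r b_r\quad\Longrightarrow\quad w(c)>1 \tag{3}$$
gives the rule $\alpha=-\infty$. Such gauges exist in the free abelian group on symbols $[x]$, $x>0$. For (2), take $w(x)=-[x]$ and give an element the sign of the coefficient of its smallest symbol. For (3), take $w(x)=[x]$ and use the largest symbol.

**Example 2 (a noncommutative rule).** Let $\Gamma$ be the group of maps $X\mapsto2^rX+h$, with $r\in\mathbb Z$ and $h\in\mathbb R$, under composition. Declare a map $>1$ if $r>0$, or if $r=0$ and $h>0$. This makes $\Gamma$ a totally ordered group. Let $w(x)$ be $X\mapsto X+x$ for $x<5$, and $X\mapsto2X+x$ for $x\ge5$. This map is strictly increasing, so it is a gauge.

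On the complete graph with supplies $(13,11)$ and demands $(19,5)$, the rule selects $\begin{pmatrix}10&3\\9&2\end{pmatrix}$, because $w(10,9,2,3)$ is the identity. Now exchange supplies and demands. The value of the chain $(10,3,2,9)+t$ is $X\mapsto X-1+6t$, so the rule selects the transposed matrix shifted by $1/6$. The two problems have the same maximum flows up to relabelling the edges, yet the choices differ. Hence no commutative gauge, and no symmetric objective function of the edge flows, defines this rule.

## 3 Model 1: Agents on the Nodes

The first goal of this section is the converse of Theorem 1.

**Theorem 2.** *In Model 1, a rule is symmetric, consistent and strategyproof if and only if it is a gauge rule. In particular, every such rule is continuous and group strategyproof.*

Throughout the section, $\varphi$ is symmetric, consistent and strategyproof. A problem is *covered* if some feasible flow meets all demands; then every maximum flow does.

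### 3.1 Invariance and Replication

Part (a) of the first lemma is a standard invariance property (see [2, 5]).

**Lemma 1.**

*(a) With the other reports fixed, an agent who reports $p$ receives $\min(p,\theta)$, for a threshold $\theta$ independent of $p$.*

*(b) A rationed leaf can change her peak to any value at least her allocation without changing the flow.*

*(c) If supplier $i$ is rationed under $z=\varphi(P)$, then $z_{ij}\ge z_{i'j}$ for all edges $ij$ and $i'j$.*

**Proof.** (a) Let $v(p)\le p$ be her allocation. Suppose $v(p)<p$ and $v(p')>v(p)$. Some preference with peak $p$ ranks $v(p')$ above $v(p)$, contrary to strategyproofness. So $v(p)<p$ implies $v(p)=\sup v$, and we take $\theta=\sup v$.

(b) By (a), the flow on her edge does not change. Deleting that edge gives the same reduced problem in both cases.

(c) By consistency we may keep only these two edges. Demander $j$ is tight because $i$ is rationed. By (b), we may give $i$ a peak $M>d_j$. If $i'$ also reports $M$, symmetry gives her $d_j/2$. This is her threshold, so $z_{i'j}\le d_j/2\le z_{ij}$. ∎

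**Lemma 2.** *In a covered problem, a rationed supplier can change her peak to any value above her allocation without changing the flow.*

**Proof.** Call the supplier $g$. Let $P(p)$ be the problem in which she reports $p$, and let $\theta$ be her threshold. Fix $M$ larger than twice the total demand. Let $P^\circ$ be the problem in which $g$ is split into leaves of peak $M$, one for each of her edges.

We build one more problem, $Q(p)$. It has the original demanders with their demands doubled, two copies of every supplier other than $g$, the new leaves of $P^\circ$, and $g$ herself with peak $p$. It is covered for every $p$, since each new leaf can carry twice the flow on the corresponding edge of $g$. By symmetry, the two copies of a supplier carry equal flows in $\varphi(Q(p))$.

Say that $g$ is *matched* if, in $\varphi(Q(p))$, each of her edges carries the same flow as the new leaf at the same demander. In that case, delete one copy of each doubled supplier. Deleting $g$ as well leaves $P^\circ$, while deleting the new leaves instead leaves $P(p)$. Therefore
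$$g\text{ is matched in }Q(p)\quad\Longrightarrow\quad\varphi(P(p))=\varphi(P^\circ). \tag{4}$$
The new leaves are always rationed, so by Lemma 1(c), $g$ is matched whenever she is rationed. Taking $p=M$ shows that her threshold in $Q(\cdot)$ is also $\theta$. Hence (4) applies to every $p>\theta$. ∎

A *state* $(G,z,L)$ consists of a graph, a nonnegative flow and a set $L$ of suppliers. It is *selected* if $\varphi$ chooses $z$ when the nodes in $L$ have peaks above their allocations and all other nodes have peaks equal to their allocations. By Lemma 2, the sizes of the peaks in $L$ do not matter. By consistency, the restriction of a selected state to a subgraph is selected.

Let $f:G'\to G$ map suppliers to suppliers, demanders to demanders and edges to edges. The *pullback* of $(G,z,L)$ is the state $(G',z\circ f,f^{-1}(L))$. For example, any walk in $G$ can be pulled back to a simple path.

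**Lemma 3.** *Every pullback of a selected state is selected.*

**Proof.** Let $P$ be a problem that exhibits $(G,z,L)$ as selected. Replace each node by $n$ copies with $n$ times its peak, and each edge by a complete bipartite graph between the copies. The new problem is covered. By symmetry, its selected flow is the pullback of a flow $\tilde z$ on $G$, which is feasible in $P$ and meets all demands.

Let $\tilde L$ be the set of suppliers rationed by $\tilde z$ in $P$. Restricting to one copy of $G$ shows that $(G,\tilde z,\tilde L)$ is selected. Hence $\tilde z=\varphi(P)=z$ and $\tilde L=L$. For large $n$, any given pullback is a restriction of this replicated state. ∎

### 3.2 Monotonicity

A *rooted path* is a state on a path whose first node is a supplier and is the only member of $L$. Its shift by $t$ adds $t$ to the odd-numbered edges and subtracts $t$ from the others.

**Lemma 4.** *If a rooted path is selected, so is its shift by any $t>0$ that keeps the flows nonnegative.*

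**Proof.** Give the first node a large peak. The problem for the shifted path is covered, and it differs from the original problem only in the peak of the last node. If that node is a demander, her demand is met. If she is a supplier, she has lowered a peak that was granted in full, so she receives her new peak by Lemma 1(a). In both cases the last edge carries the shifted amount. Delete it and use induction on the number of edges. ∎

The next lemma is where strategyproofness takes the place of continuity. A path is *pendant at $j$* if it starts at $j$ and its other nodes have no edges outside it.

**Lemma 5.** *Let $P$ be covered, and let $A$ be a path that is pendant at a demander $j$ and ends at a supplier. Suppose all suppliers on $A$ are tight in $\varphi(P)$. If raising $d_j$ by $\lambda>0$ gives a covered problem $P'$, then $\varphi(P')$ and $\varphi(P)$ agree on $A$.*

**Proof.** Write $z=\varphi(P)$ and $z'=\varphi(P')$. If all suppliers on $A$ are tight under $z'$, the flow on $A$ is determined edge by edge from the leaf, and we are done.

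Otherwise, let $g$ be the supplier on $A$ nearest to $j$ that is rationed under $z'$. Let $y$ and $y'$ be the amounts that $A$ delivers to $j$ under $z$ and $z'$. The suppliers on $A$ send less in total under $z'$, and its other demanders receive the same. So $h=y-y'>0$, and between $j$ and $g$ the two flows differ alternately by $\pm h$.

Delete the edges beyond $g$ in both problems. By Lemma 2 we may now assume that $A$ ends at $g$ and that she has the same peak $p$ in both. She sends $p$ under $z$ and $p-h$ under $z'$. View $A$ with the flow $z'$ as a path rooted at $g$, and let $A(t)$ be its shift by $t$. By Lemma 4, $A(t)$ is selected for $0\le t\le h$. It delivers $y'+t$ to $j$, and $g$ sends $p-h+t$.

Attach $N$ extra copies of $A$ to $P$ at $j$, and add $Ny$ to $d_j$. By Lemma 3, each copy delivers $y$. Now lower the peak of the leaf of every extra copy to $p-\delta$, where $\delta=\lambda/N$ and $N$ is large enough that $\delta<h$. The problem remains covered: use $z'$ on the original graph and $A(h-\delta)$ on the extra copies.

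By symmetry, $\varphi$ makes the extra copies deliver a common amount $y''$. Their peaks force $y''\le y-\delta$. The original graph can deliver at most $\sum_i s_i$ to $j$, so $y''\ge y-\frac1N\sum_i s_i$. Thus $y''>y'$ for large $N$.

If $y''<y-\delta$, consistency shows that each extra copy carries $A(y''-y')$, so its leaf is rationed. Restoring the lowered peaks then changes nothing, by Lemma 2. This gives $y''=y$, a contradiction. Hence $y''=y-\delta$. Deleting the extra copies now leaves exactly $P'$, so the original path delivers $y'$.

Finally, keep only the original path and one extra copy. In this problem $\varphi$ makes them deliver the unequal amounts $y'$ and $y-\delta$. But two copies of $A((h-\delta)/2)$ joined at $j$ form a selected state, by Lemma 3. That state delivers the same total to $j$ and keeps both leaves below their peaks. So $\varphi$ must choose it in this same problem, a contradiction. ∎

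We place a chain on the path $i_1j_1i_2\cdots j_ki_{k+1}$ by putting $a_r$ on $i_rj_r$ and $b_r$ on $i_{r+1}j_r$.

**Lemma 6.** *Let $c\prec c'$. On this path there cannot be both a selected state with flow $c$ in which $i_1$ is rationed, and a selected state with flow $c'$ in which $i_{k+1}$ is rationed.*

**Proof.** Take a counterexample with $k$ minimal. No interior supplier is rationed in either state, since cutting the path there would give a shorter counterexample. By Lemma 1(b), we may make the opposite leaf tight in each state. So $c$ is *left-selected*, meaning selected with $L=\{i_1\}$, and $c'$ is *right-selected*, meaning selected with $L=\{i_{k+1}\}$.

Identify a chain with the vector $(a_1,-b_1,\dots,a_k,-b_k)$, so that $c'-c$ is strictly positive. Let $\mathbf e_1,\dots,\mathbf e_{2k}$ be the unit vectors. For an integer $n\ge1$ put
$$v_m=\mathbf e_m+\frac1n\sum_{\ell<m}\mathbf e_\ell\quad(m\text{ odd}),\qquad v_m=\mathbf e_m+\frac1n\sum_{\ell>m}\mathbf e_\ell\quad(m\text{ even}).$$

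We claim that for odd $m=2r-1$ and $\lambda>0$, adding $\lambda v_m$ to a left-selected chain gives a left-selected chain, provided the flows stay nonnegative. To see this, replace the subpath from $i_1$ to $i_r$ by $n$ copies joined at $i_r$; if $r=1$ there is nothing to copy. Pull the state back, give the copies of $i_1$ large peaks, and raise the demand of $j_r$ by $\lambda$. The pullback of the new chain shows that this problem is covered.

By Lemma 5, the flow to the right of $j_r$ does not change. So $i_rj_r$ carries $a_r+\lambda$. Deleting these edges leaves the $n$ copies, in a problem where $\varphi$ selects the shift by $\lambda/n$ on each copy, by Lemmas 4 and 3. Keeping one copy together with the rest of the path proves the claim.

Reading the path backwards, subtracting $\lambda v_m$ for even $m$ likewise keeps a chain right-selected.

As $n\to\infty$, the $v_m$ converge to the unit vectors. For small $t>0$ and large $n$ we can therefore write
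$$c'-c=t\,(1,\dots,1)+\sum_m\lambda_mv_m\qquad\text{with all }\lambda_m>0.$$
Add the odd terms to $c$, and subtract the even terms from $c'$, one at a time. All intermediate chains lie between $c$ and $c'$, so their flows are nonnegative. We obtain a left-selected chain $\bar c$ whose shift $\bar c+t$ is right-selected.

These two chains give the same allocations to the interior nodes. Use those allocations as peaks, and give the end nodes the peaks $\bar a_1+t$ and $\bar b_k$. Then $\varphi$ selects both chains in one problem, which is impossible. ∎

We will use the following consequence. Let $z,z'$ be the selected flows of two covered problems with the same graph and demands. If a supplier $l$ sends less under $z'$, then decomposing $z'-z$ gives a path to $l$ from a supplier who sends more, along which the chains of $z$ and $z'$ satisfy $c\prec c'$. So Lemma 6 gives:

$(\ast)$ *If every supplier who sends more under $z'$ is rationed under $z$, then no supplier who sends less under $z'$ is rationed under $z'$.*

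**Lemma 7.** *If $(G,z,\emptyset)$ is selected and $G$ has an edge, then $(G,z,\{g\})$ is selected for some supplier $g$.*

**Proof.** Let $P$ be the problem whose peaks are the allocations of $z$, and let $M$ exceed twice its total demand. Let $z^g$ be the selected flow when $g$ alone raises her peak to $M$, and let $L_g\ni g$ be the set of suppliers then rationed. Total supply equals total demand in $P$, so $x_g(z^g)\ge s_g$.

Choose $g$ with $|L_g|$ minimal, and suppose $L_g$ contains some $h\ne g$. A supplier $i$ who sends more under $z^h$ than under $z^g$ belongs to $L_g$: either $i\in\{g,h\}$, or $x_i(z^g)<x_i(z^h)\le s_i$. By $(\ast)$, every $l\in L_h\setminus\{h\}$ therefore satisfies $x_l(z^g)\le x_l(z^h)<s_l$. Hence $L_h\subseteq L_g\setminus\{g\}$, contrary to minimality. So $L_g=\{g\}$, and the threshold of $g$ is $\theta=s_g$.

It remains to prove $z^g=z$. Compare the problems $Q(M)$ and $Q(\theta)$ from the proof of Lemma 2. Supplier $g$ sends $\theta$ in both, and all other peaks agree. So anyone who sends more in one of them is rationed in the other, and $(\ast)$ shows that all allocations agree. In particular, the new leaves send $\theta$ in total in $Q(\theta)$, as they do in $Q(M)$.

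By Lemma 1(c), each edge of $g$ carries at most the flow of the corresponding leaf. The totals are equal, so $g$ is matched in $Q(\theta)$. By (4), $z=\varphi(P^\circ)=z^g$. ∎

### 3.3 Recovering the Gauge

For $k\ge2$, place a chain $c$ on a cycle by identifying $i_{k+1}$ with $i_1$, and take its allocations as peaks. The maximum flows are the nonnegative shifts of $c$. Define $\tau(c)$ so that $\varphi$ selects $c+\tau(c)$. For $k=1$, put $\tau(a,b)=(b-a)/2$.

We have $\tau(c+t)=\tau(c)-t$. By symmetry, $\tau$ depends only on the cyclic word $a_1b_1^{-1}\cdots a_kb_k^{-1}$, and inverting the word changes its sign. We identify chains with these words.

Call $c$ *fair* if $\tau(c)=0$ and *heavy* if $\tau(c)<0$. A fair chain is read along a closed walk in a selected state with $L=\emptyset$. That state is a cycle, or a single edge when $k=1$. A *splice* of two chains is obtained by cutting both cyclic words at a supplier, or both at a demander, and concatenating them.

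**Lemma 8.**

*(a) If $c$ is read along a walk that starts at a rationed supplier in a selected state, then $\tau(c)\le0$.*

*(b) If $c\preceq c'$ then $\tau(c')\le\tau(c)$, with strict inequality if $c\prec c'$.*

*(c) A splice of heavy chains is heavy. Cancelling adjacent inverse letters in a heavy chain leaves a nonempty heavy chain.*

**Proof.** We first show that for $c$ as in (a) there is no fair $c'\succ c$. By Lemma 7, some supplier on the closed walk of such a $c'$ can be made rationed. Write her as $i_{r+1}$ with $1\le r\le k$. Pull the first $2r$ steps of both walks back to a path. By Lemma 3 both states are selected, which contradicts Lemma 6.

If $\tau(c)>0$, then $c+\tau(c)$ would be such a chain $c'$. This proves (a).

By Lemma 7, every fair chain has a rotation that satisfies the hypothesis of (a). So no two fair chains are related by $\prec$. Applying this to $c+\tau(c)$ and $c'+\tau(c')$ gives (b).

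For (c), we first show that a splice of fair chains is fair. Join their two states at the node where they are cut, and take the allocations as peaks. Every maximum flow makes all nodes tight. Within each part, suppliers send what demanders receive, and this fixes the allocation of the shared node in that part. By consistency, the joined state is selected. The splice is a closed walk in it, so Lemma 3 shows that it is fair.

Now let $c''$ be a splice of $c$ and $c'$, and let $\hat c$ be the corresponding fair splice of $c+\tau(c)$ and $c'+\tau(c')$. If $\tau(c),\tau(c')\le-\delta<0$, then $\hat c\preceq c''-\delta$, and (b) gives $\tau(c'')\le-\delta$. If $\tau(c),\tau(c')\ge0$, then $c''\preceq\hat c$ and $\tau(c'')\ge0$. Inserting a pair of inverse letters is a splice with a fair chain $(x,x)$. So it cannot turn a chain that is not heavy into a heavy one, and $(x,x)$ itself is not heavy. ∎

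Let $F$ be the free group with one generator $w(x)$ for each $x>0$. Let $\Pi$ be the set of nonempty products of conjugates of elements $w(c)$, where $c$ is positive and heavy. The next proof is a version of van Kampen's cancellation argument.

**Lemma 9.** *The identity is not in $\Pi$.*

**Proof.** Write a product of conjugates $g\,w(c)\,g^{-1}$ as an unreduced word, and arrange its positions on a circle. Partition them into blocks: the letters of each $w(c)$ form one block, and each letter of $g$ forms a block with its inverse in $g^{-1}$. This partition has three properties:

- it is noncrossing, meaning that no four positions in cyclic order alternate between two blocks;
- each block, read cyclically, is a heavy chain or a pair of inverse letters;
- at least one block is heavy.

We show that cancelling two adjacent inverse letters gives a word that again has such a partition. If the two letters are in one block, then either a pair disappears, or a heavy block stays heavy by Lemma 8(c).

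If they are in different blocks, merge those blocks before cancelling. Because the two positions are adjacent, the partition remains noncrossing and the merged block reads as a splice of the two. After cancellation, two pairs leave a pair. A pair and a heavy chain leave that same heavy chain. Two heavy chains leave a heavy chain, by Lemma 8(c).

The empty word has no such partition, so the word cannot reduce to it. ∎

**Proof of Theorem 2.** Gauge rules have the stated properties by Theorem 1. For the converse, define $g>h$ in $F$ when $gh^{-1}\in\Pi$. By Lemma 9, this is a partial order preserved by multiplication on both sides. For positive chains, $\tau(c)<0$ implies $w(c)>1$, and $\tau(c)>0$ implies $w(c)<1$. If $c\prec c'$, Lemma 8(b) gives $\tau(c)>0$ or $\tau(c')<0$. So $w$ is a gauge.

Let $z=\varphi(P)$, and take a simple cycle of $R(z)$ with more than two arcs and with chain $c$. It suffices to show $\tau(c)\le0$, because then $c+t$ is heavy for $t>0$ and the cycle is not improving. Restrict the problem to the edges of the cycle. Since $z$ is maximum, the cycle cannot meet both a rationed supplier and a rationed demander.

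If it meets neither, it is a cycle of $G$, and $\tau(c)=0$ by definition. If it meets a rationed supplier, apply Lemma 8(a) to the walk starting at one, choosing the successor of $\sigma$ if the cycle passes through $\sigma$.

If it meets a rationed demander, exchange the roles of the two sides. This turns $\varphi$ into a rule with the same three properties, which selects the same shift on the corresponding cycle. Apply Lemma 8(a) for that rule to the walk read backwards from a rationed demander, choosing the predecessor of $\rho$ if the cycle passes through $\rho$.

In every case $\tau(c)\le0$, so $z$ is the equilibrium. ∎

### 3.4 Scale Invariant Rules

Independence of the unit of measurement removes all but one parameter.

**Theorem 3.** *In Model 1, a rule is symmetric, consistent, strategyproof and scale invariant if and only if it is $\alpha$-fair for some $\alpha\in[-\infty,\infty]$.*

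We use two classical facts [7, Chapter IV]. The first is Hölder's theorem: if in a totally ordered group every element is at most some power of any given $g>1$, then the group is order-isomorphic to a subgroup of $(\mathbb R,+)$. The second is that an order-preserving automorphism of such a subgroup is multiplication by a positive number.

**Proof.** Example 1 gives one direction. For the other, take the gauge $w$ in $F$ constructed above. Scale invariance gives $\tau(\lambda c)=\lambda\tau(c)$, so the substitution $w(x)\mapsto w(\lambda x)$ preserves the order of $F$.

All intervals and neighborhoods below are nondegenerate compact subintervals of $(0,\infty)$. For $I=[x,y]$, define the increments
$$\Delta(I)=w(y)w(x)^{-1},\qquad\nabla(I)=w(x)^{-1}w(y).$$
Each is $>1$ and grows strictly with $I$. If $I$ is cut into pieces, its increment is the product of theirs in a suitable order. Write $I\Subset I'$ if $I$ lies in the interior of $I'$. Applying (1) to the chains of $\Delta(I)\Delta(J')^{-1}$ and $\Delta(I')\Delta(J)^{-1}$ gives
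$$I\Subset I',\ J\Subset J'\quad\Longrightarrow\quad\Delta(J')>\Delta(I)\ \text{ or }\ \Delta(I')>\Delta(J). \tag{5}$$
The same holds for $\nabla$, after a cyclic rotation of the words.

*Step 1: three alternatives.* Write $p\rhd q$ if some neighborhood $J$ of $q$ satisfies $\Delta(I)>\Delta(J)$ for every neighborhood $I$ of $p$. This relation is irreflexive, transitive, open in $q$ and invariant under scaling.

Moreover, if $p\rhd r$, then every $q$ satisfies $p\rhd q$ or $q\rhd r$. Indeed, let $J'$ witness $p\rhd r$, and let $J\Subset J'$ be a neighborhood of $r$. If $q\rhd r$ fails, some neighborhood $K'$ of $q$ fails to satisfy $\Delta(K')>\Delta(J)$. By (5), $\Delta(J')>\Delta(K)$ for any neighborhood $K\Subset K'$ of $q$. So $K$ witnesses $p\rhd q$.

It follows that $H=\{\log(q/p):p\rhd q\}$ is open and omits $0$, and that both $H$ and its complement are closed under addition. Suppose $H$ contains a positive number. Being open and closed under addition, it contains all large numbers. It then contains every positive number, since the multiples of an exception would also be exceptions. It contains no negative number, since $0\notin H$. The case of a negative element is symmetric. So $H$ is $(0,\infty)$, $(-\infty,0)$ or empty.

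*Step 2: the endpoints.* Suppose $H=(0,\infty)$, and let an interval $I$ lie strictly to the left of an interval $J$. Choose a point $m$ between them. For each $q\in J$, let $J_q$ witness $m\rhd q$. Every subinterval $I_0$ of $I$ is a neighborhood of some $p\rhd m$, so $\Delta(I_0)>\Delta(J_q)$ for all $q\in J$. By compactness, we can cut $J$ into $N$ pieces, each inside some $J_q$. Cutting $I$ into $nN$ pieces and multiplying gives
$$\Delta(I)>\Delta(J)^n\qquad\text{for all }n\ge1.$$

Now let $c$ be a positive chain with $\min b_r<\min a_r$. Take $I=[\min b_r,y]$ with $y<\min a_r$, and $J=[\min a_r,M]$ with $M$ above all entries. Every factor $w(a_r)w(b_r)^{-1}$ is at least $\Delta(J)^{-1}$, and one is at least $\Delta(I)>\Delta(J)^k$. Hence $w(c)>1$. This is (2), so $\varphi$ is the edge-fair rule.

If $H=(-\infty,0)$, the same argument gives $\Delta(J)>\Delta(I)^n$ whenever $I$ is strictly to the left of $J$. Given a positive chain with $\max a_r>\max b_r$, take $I=[m,\max b_r]$ with $m$ below all entries, and $J=[y,\max a_r]$ with $y>\max b_r$. Every factor is at least $\Delta(I)^{-1}$, and one is at least $\Delta(J)$. This gives (3), so $\alpha=-\infty$.

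Steps 1 and 2 apply equally to $\nabla$, since $w(c)$ is conjugate to the cyclic product of the factors $w(b_r)^{-1}w(a_{r+1})$. We may therefore assume that the relation $\rhd$ is empty for both kinds of increment.

*Step 3: a real-valued gauge.* Given a point $p$ and an interval $J'$, choose $J\Subset J'$. Since $\rhd$ is empty, some neighborhood $I'$ of $p$ fails to satisfy $\Delta(I')>\Delta(J)$. So (5) gives
$$\Delta(I)<\Delta(J')\quad\text{for all small enough neighborhoods }I\text{ of }p, \tag{6}$$
and likewise for $\nabla$.

Replace $w(x)$ by $w(x)w(1)^{-1}$. This leaves $w(c)$ and $\Delta$ unchanged and conjugates all the $\nabla(I)$ by one element, so (6) still holds for both. Now $w(1)=1$. Let $\Gamma_0$ be the group generated by the new $w(x)$. Each of its elements is $w(c)$ for a positive chain $c$, as we can pad any word with the entry $1$. Let $\mathcal E$ be the set of increments $\Delta(I)$. It has three properties.

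(i) *Any two members of $\mathcal E$ have a common lower bound in $\mathcal E$, and for each $\varepsilon\in\mathcal E$ there is $\eta\in\mathcal E$ with $\eta^2\le\varepsilon$.* The first statement follows from (6). For the second, cut the interval in two and take a common lower bound of the two increments.

(ii) *For $g\in\Gamma_0$ and $\varepsilon\in\mathcal E$, there is $\eta\in\mathcal E$ with $g\eta g^{-1}\le\varepsilon$.* Since $\Delta[1,y]=\nabla[1,y]$, (6) shows that every increment of either kind lies above an increment of the other kind. Also $\Delta[x,y]=w(x)\nabla[x,y]w(x)^{-1}$. For $g=w(x)^{-1}$, choose $y$ with $\nabla[x,y]\le\varepsilon$ and take $\eta=\Delta[x,y]$. For $g=w(x)$, choose $y$ with $\Delta[x,y]\le\varepsilon$ and take $\eta\le\nabla[x,y]$. The general case follows by composition.

(iii) *For a positive chain $c$ and $\varepsilon\in\mathcal E$, there is a positive $c'\succ c$ with $w(c')\le\varepsilon\,w(c)$.* Indeed, $w(c')w(c)^{-1}$ is a product of conjugates of the increments $\Delta[a_r,a_r']$ and $\Delta[b_r',b_r]$, by elements that depend only on $c$. Apply (i), (ii) and (6).

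Put
$$\Lambda=\{g\in\Gamma_0: g\ge\varepsilon^{-1}\text{ for all }\varepsilon\in\mathcal E\}.$$
By (i) and (ii), $\Lambda$ is closed under products and conjugation. Every $g=w(c)$ lies in $\Lambda\cup\Lambda^{-1}$: either $g<1$, or (1) gives $w(c')>1$ for all positive $c'\succ c$, and then $g\in\Lambda$ by (iii). So $\Lambda$ makes $\Gamma_0/(\Lambda\cap\Lambda^{-1})$ a totally ordered group, and the quotient map $g\mapsto\bar g$ preserves $\le$. Each $\varepsilon\in\mathcal E$ has $\bar\varepsilon>1$, because a proper subinterval has a strictly smaller increment and so $\varepsilon^{-1}\notin\Lambda$.

To apply Hölder's theorem, let $\bar g>1$. If $\bar g\le\bar\eta$ for all $\eta\in\mathcal E$, then $g^{-1}\ge\eta^{-2}$ for all $\eta$. By (i) this gives $g^{-1}\in\Lambda$, a contradiction. Hence $\bar g>\bar\eta$ for some $\eta$. By (6) and compactness, every $\Delta(I)$ is at most a power of $\eta$, and therefore so is every element of $\Gamma_0$.

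We may thus identify the quotient with a subgroup of $\mathbb R$. The image $\omega(x)$ of $w(x)$ is a strictly increasing real function with $\omega(1)=0$. A cycle that is improving for $w$ has some $t$-value $\le0$ for $\omega$, and hence a negative $(t/2)$-value. So the equilibrium for $\omega$ is also the equilibrium for $w$, and $\varphi$ is the gauge rule of $\omega$.

*Step 4: the exponent.* Scaling by $\lambda$ is an order automorphism of $\Gamma_0$ that preserves $\mathcal E$. It therefore acts on the quotient as multiplication by some $A(\lambda)>0$:
$$\omega(\lambda x)-\omega(\lambda)=A(\lambda)\,\omega(x).$$
Exchanging $\lambda$ and $x$ gives $(A(\lambda)-1)\omega(x)=(A(x)-1)\omega(\lambda)$, so $A=1+\kappa\omega$ for a constant $\kappa$. If $\kappa=0$, then $\omega(\lambda x)=\omega(\lambda)+\omega(x)$, and the increasing function $\omega$ is a positive multiple of $\log$. Otherwise $A$ is strictly monotone and multiplicative, so $A(x)=x^{-\alpha}$ with $\alpha\ne0$. In both cases $\omega$ is a positive multiple of some $\omega_\alpha$. ∎

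Different values of $\alpha$ give different allocations to the nodes, and one problem is enough to tell them all apart.

**Corollary 1.** *Consider the path $i_1j_1i_2j_2i_3$ with supplies $(5,1,5)$ and demands $(2,3)$. A rule satisfying the four axioms of Theorem 3 selects the flow $(2-t,\,t,\,1-t,\,2+t)$ for some $t\in[0,\frac12]$. Every such $t$ arises from exactly one of these rules, and $t=\frac12$ arises from the edge-fair rule.*

**Proof.** For $t\in[0,\frac12]$, the residual cycles that move supply from $i_2$ to an end supplier are not improving, because $2-t>t$ and $2+t>1-t$. It remains to check the whole path in both directions. By (2) and (3), $t=\frac12$ is the equilibrium for $\alpha=\infty$, and $t=0$ is the equilibrium for $\alpha=-\infty$.

For real $\alpha$, a value $t\in(0,\frac12)$ gives the equilibrium exactly when
$$\int_t^{1-t}y^{-\alpha-1}dy=\int_{2-t}^{2+t}y^{-\alpha-1}dy.$$
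For each $\alpha$, the left side decreases to $0$ as $t\to\frac12$, and the right side increases from $0$ as $t$ grows from $0$. So there is exactly one solution $t$. For each $t$, as $\alpha$ runs over $\mathbb R$, the left side increases from $0$ to $\infty$ and the right side decreases from $\infty$ to $0$. So there is exactly one solution $\alpha$. ∎

In particular, the edge-fair rule is the only rule with the four properties that always maximizes the smallest edge flow.

## 4 Model 2: Agents on Nodes and Edges

We now let each edge report its capacity, and we require strategyproofness for the edges as well as the nodes. A rule with our three properties turns out to be determined by what it does without capacities.

**Theorem 4.** *In Model 2, a rule is symmetric, consistent and strategyproof if and only if it is a gauge rule. It is in addition scale invariant if and only if it is $\alpha$-fair for some $\alpha\in[-\infty,\infty]$.*

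**Proof.** Sufficiency follows from Theorem 1 and Example 1. Conversely, the restriction of $\varphi$ to uncapacitated problems satisfies the axioms in Model 1. By Theorem 2, it agrees there with a gauge rule $\psi$. If $\varphi$ is scale invariant, Theorem 3 lets us take $\psi$ to be $\alpha$-fair.

We prove $\varphi=\psi$ by induction on the number of edges and then on the number of finite capacities. Let $u_e$ be finite. If $e$ reports $\infty$ instead, the rules agree by induction; let $\theta$ be the common flow on $e$. The proof of Lemma 1(a) applies to edge agents, so both rules put $\min(u_e,\theta)$ on $e$ in the original problem. Deleting $e$ therefore gives the same reduced problem for both. The rules agree there by induction, and consistency completes the proof. ∎

**Remark.** Theorem 3 of [5] states that every consistent rule is group strategyproof for edge agents. Its proof treats the edge-fair rule, and the general statement is false. Minimizing $\sum_e(1+\exp(-u_e))z_e^2$ over maximum flows is symmetric, continuous and consistent. Yet if two edges of capacity $1$ share one unit, either gains by reporting $2$. This is why we impose strategyproofness for the edges explicitly.

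## References

[1] O. Bochet, R. İlkılıç and H. Moulin. Egalitarianism under earmark constraints. *Journal of Economic Theory*, 148:535–562, 2013.

[2] O. Bochet, R. İlkılıç, H. Moulin and J. Sethuraman. Balancing supply and demand under bilateral constraints. *Theoretical Economics*, 7:395–423, 2012.

[3] S. C. Borst, N. S. Walton and A. P. Zwart. Network iso-elasticity and weighted $\alpha$-fairness. arXiv:1201.2292, 2012.

[4] S. Chandramouli and J. Sethuraman. Groupstrategyproofness of the egalitarian mechanism for constrained rationing problems. arXiv:1107.4566, 2011.

[5] S. Chandramouli and J. Sethuraman. Strategyproof and consistent rules for bipartite flow problems. arXiv:1304.3946, 2013.

[6] S. Chen. Individual incentives and uniform gains under symmetric constraints. arXiv:2611.12151, 2026.

[7] L. Fuchs. *Partially Ordered Algebraic Systems*. Pergamon Press, 1963.

[8] G. J. Minty. Monotone networks. *Proceedings of the Royal Society A*, 257:194–212, 1960.

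[9] J. Mo and J. Walrand. Fair end-to-end window-based congestion control. *IEEE/ACM Transactions on Networking*, 8:556–567, 2000.

[10] H. Moulin. Consistent bilateral assignment. *Mathematical Social Sciences*, 90:43–55, 2017.

[11] H. Moulin. One-dimensional mechanism design. *Theoretical Economics*, 12:587–619, 2017.

[12] H. Moulin and J. Sethuraman. The bipartite rationing problem. *Operations Research*, 61:1087–1100, 2013.

[13] H. Moulin and J. Sethuraman. Loss calibrated rationing methods. Working paper, 2013.

[14] Y. Sprumont. The division problem with single-peaked preferences: a characterization of the uniform allocation rule. *Econometrica*, 59:509–519, 1991.

[15] H. P. Young. On dividing an amount according to individual claims or liabilities. *Mathematics of Operations Research*, 12:398–414, 1987.

[16] T. Zaslavsky. Biased graphs. I. Bias, balance, and gains. *Journal of Combinatorial Theory, Series B*, 47:32–52, 1989.
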